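# Space-Filling Pareto Sets in Wasserstein Distributionally Robust Inverse Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust inverse multiobjective optimization (WRO-IMOP) scores a decision making model by the worst-case expected squared distance from decisions to its Pareto optimal set. A model whose Pareto optimal set passes near every possible decision scores well without describing anyone. We determine how many linear constraints such a model needs. Let the decisions lie in $[0,1]^n$, and let the model have $q$ linear constraints and at most $n/2$ strongly convex quadratic objectives. Put $L=\log(q/n)$. We construct a model with two objectives, chosen without any data, whose worst-case risk is at most $1+ne^{-\sqrt L}$ for every data set and every radius. Conversely, every model has risk at least $ne^{-C\sqrt{L\log L}}$ under the uniform distribution. Thus linearly many constraints suffice for any fixed accuracy per coordinate, and the dependence on the accuracy is quasi-polynomial and not polynomial. The same bounds govern the number of facets of a polytope whose vertices form a net of the solid cube.

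## 1 Introduction

Inverse multiobjective optimization explains observed decisions as trade-offs within one multiobjective program. The learner selects objectives and constraints so that the Pareto optimal set lies close to the observations [2]. To protect this fit against scarce or unreliable data, Dong and Zeng [1] minimize the largest expected loss over a Wasserstein ball around the empirical distribution.

The loss measures the distance from a decision to the Pareto optimal set. It charges nothing for Pareto optimal points far from all observations. The Wasserstein ball rewards such points, since they cover places to which mass might be moved. Once the radius reaches the diameter of the support, WRO-IMOP ignores the observations and looks for the Pareto optimal set that best fills the support. This leads to our question: *how small can the worst-case risk be for a model that has never seen the data?*

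One might expect convexity to keep this value large. With two strongly convex objectives, the Pareto optimal set is a curve. If the objectives are quadratic, the part of the curve inside the feasible region has degree $O(n)$, and the rest lies on the boundary of a convex set. Nevertheless, we show that $O_\gamma(n)$ linear constraints let this curve come within $\gamma\sqrt n$ of every point of the unit cube, for each fixed $\gamma>0$ and all large $n$. We also determine the dependence on $\gamma$, up to a factor $\log\log(1/\gamma)$ in the exponent.

### 1.1 Related Work

The closest work is [1], which introduces WRO-IMOP and bounds its excess risk. The non-robust model, including the learning of constraints and its connection with clustering, is developed in [2]. Recent work gives tight generalization bounds for single-objective inverse optimization [3] and studies distributionally robust $K$-means [4]. These papers concern estimation and algorithms. We study the optimal value itself, as a function of the size of the model.

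Parametric linear and quadratic programs can have exponentially long solution paths [5, 6, 7, 8]. Our use of widely separated scales comes from this literature. Those results count the pieces of a path, whereas we must place the pieces throughout a solid body. Even for the vertices of a polytope, standard arguments leave an exponential gap. The upper bound theorem [9] shows that a $\gamma\sqrt n$-net of vertices requires $q/n\ge c\gamma^{-2}$. Lifting a grid to a flat paraboloid, in blocks of about $\gamma^{-2}$ coordinates, gives $q/n=\exp(O(\gamma^{-2}\log(1/\gamma)))$. We know of no better earlier bound in either direction.

Our lower bound uses several existing ideas. Definition 1 is a form of the entropic independence of Anari et al. [10], and our way of obtaining it resembles the passage to a spread subfamily in [11]. Lemma 6 is a truncated form of the radial isotropic position of Barthe and Forster [12, 13]. We also use Talagrand's transportation inequality [14], chaining with Haussler's bound [15], and a count of sign conditions [16].

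### 1.2 Contributions

- We give an explicit bi-objective quadratic program with at most $ne^L$ constraints whose loss is at most $1+ne^{-\sqrt L}$ on the whole cube.
- We prove that no such program, even with $n/2$ objectives, has average loss below $ne^{-C\sqrt{L\log L}}$. The power $1/2$ of $L$ is therefore optimal. A factor $\sqrt{\log L}$ in the exponent remains open.
- We deduce bounds on the optimal value of WRO-IMOP that hold for every data set. We also show that a model chosen without data can have smaller risk than the model that generated the data.

## 2 Problem setting

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $I$ for the identity matrix and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between occurrences.

| Symbol | Meaning |
|---|---|
| $n,\ p,\ q$ | Numbers of variables, objectives and constraints |
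| $L$ | $\log(q/n)$ |
| $\mathcal Y$ | The support $[0,1]^n$ of the decisions |
| $\mathscr W_p$ | The simplex of weights in $\mathbb R^p$ |
| $N_X(x)$ | The outer normal cone of $X$ at $x$ |
| $\mathsf H,\ \mathsf h,\ \mathsf I$ | Entropy, differential entropy and mutual information |

### 2.1 Multiobjective decision making problem

We consider the multiobjective quadratic program

$$
\min_{x}\ \Big\{f_i(x)=\tfrac12x^TQ_ix+c_i^Tx\Big\}_{i\in[p]}\quad\text{s.t.}\quad x\in X(\theta)=\{x\in\mathbb R^n:Ax\le b\}. \tag{MQP}
$$

The rows of $A$ are $a_1^T,\dots,a_q^T$, and they include any sign constraints. Let $\Theta(n,p,q)$ be the set of parameters $\theta=(Q_1,c_1,\dots,Q_p,c_p,A,b)$ for which every $Q_i$ is positive definite and $X(\theta)$ is nonempty and bounded. Boundedness forces $q>n$. Objectives and constraints may be repeated.

For $w\in\mathscr W_p$, let $S(w,\theta)$ be the unique minimizer of $\sum_iw_if_i$ over $X(\theta)$. It is continuous in $w$. By strict convexity, the Pareto optimal set is the compact set $X_P(\theta)=\{S(w,\theta):w\in\mathscr W_p\}$; see [2, Section 2.1].

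### 2.2 Inverse multiobjective optimization

The loss and the surrogate loss of [1] are

$$
l(y,\theta)=\min_{x\in X_P(\theta)}\|y-x\|^2,\qquad l_K(y,\theta)=\min_{k\in[K]}\|y-S(w_k,\theta)\|^2,
$$

where $w_1,\dots,w_K$ are sampled weights. We state our results for $l$ and return to $l_K$ in Remark 2.

### 2.3 Wasserstein ambiguity set

For a distribution $P$ on $\mathcal Y$, let $\mathbb B_\epsilon(P)$ consist of the distributions on $\mathcal Y$ within Euclidean 1-Wasserstein distance $\epsilon$ of $P$. The worst-case risk is

$$
\mathcal R_\epsilon(\theta;P)=\sup_{P'\in\mathbb B_\epsilon(P)}\mathbb E_{y\sim P'}\,l(y,\theta).
$$

WRO-IMOP minimizes this risk over $\theta$, with $P$ the empirical distribution of the observations.

## 3 Space-filling models for WRO-IMOP

We first construct a model that fits every decision. We then bound from below the number of constraints of any such model, and combine the two results. The lemmas are proved in the Appendix.

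### 3.1 Construction

Fix integers $M,d\ge1$. Split $[n]$ into $\lceil n/2^d\rceil$ consecutive blocks of size at most $2^d$. Call $z\in\mathcal Y$ a *grid point* if the first coordinate in each block equals $1/2$ and all other coordinates belong to $\{(i-\frac12)/M:i\in[M]\}$. For $\eta>0$, put

$$
D=\operatorname{diag}(\eta^2,\eta^4,\dots,\eta^{2n}).
$$

**Lemma 1 (Feasible region).** *There is $\delta=\delta(M,d)>0$ with the following property. For each $0<\eta\le1/(2M)$, there is a polytope $X\subseteq\mathcal Y$ defined by at most $2n+\lceil n/2^d\rceil(M+1)^d$ inequalities such that every grid point $z$ has a point $x(z)\in X$ satisfying*

*(a) $\|x(z)-z\|_\infty\le\eta$;*

*(b) $D\zeta\in N_X(x(z))$ whenever $\|\zeta-z\|_\infty\le\delta$.*

The idea is to bend one facet slightly along one coordinate, creating $M$ creases. Two facets meet at each crease, one with an even index and one with an odd index. We bend all even facets along a second coordinate and all odd facets along a third, and continue in this way. Each round multiplies the number of facets by $M+1$ and doubles the number of coordinates under control.

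The next lemma supplies objectives whose trade-off curve reaches all these points.

**Lemma 2 (Objectives).** *Let $0<\eta\le1/16$, and define*

$$
Q_{ij}=\eta^{i+j}\big(4\cdot2^{-|i-j|}-I_{ij}\big),\qquad r_i=(\eta/2)^i .
$$

*Then $Q$ is positive definite. For every $x\in\mathcal Y$, the number $t(x)=4\sum_j(2\eta)^jx_j$ lies in $[0,1]$, and*

$$
t(x)\,r-Qx=D\zeta\quad\text{for some }\zeta\text{ with }\|\zeta-x\|_\infty\le16\eta .
$$

**Theorem 1 (Space-filling model).** *For all $n,M,d\ge1$, there is $\theta^\circ\in\Theta(n,2,q)$ with $q\le 2n+\lceil n/2^d\rceil(M+1)^d$ such that*

$$
l(y,\theta^\circ)\le\lceil n/2^d\rceil+n/M^2\qquad\text{for all }y\in\mathcal Y.
$$

*Proof.* Take $\eta=\min\{1/(2M),1/16,\delta/17\}$. Use the polytope $X$ of Lemma 1 and the objectives

$$
f_1(x)=\tfrac12x^TQx,\qquad f_2(x)=\tfrac12x^TQx-r^Tx .
$$

Let $z$ be a grid point, $x=x(z)$ and $t=t(x)$. The negative gradient of $(1-t)f_1+tf_2$ at $x$ is $tr-Qx=D\zeta$, where $\|\zeta-z\|_\infty\le17\eta\le\delta$. It lies in $N_X(x)$, so $x=S((1-t,t),\theta^\circ)$ is Pareto optimal.

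Given $y\in\mathcal Y$, choose a nearest grid point $z$. Then $y$ and $x(z)$ differ by at most $1$ in the first coordinate of each block. They differ by at most $1/(2M)+\eta\le1/M$ in every other coordinate. ∎

### 3.2 Lower bound on the number of constraints

Counting faces gives only a polynomial lower bound. To go further, we study the constraints that are active at the Pareto optimal point nearest to a random decision. In our construction, fixing part of the decision confines these constraints to a small subfamily. The proof shows that a similar effect must occur in every model, at many successive scales.

Let $V(y)$ be a point of $X_P(\theta)$ nearest to $y$, chosen measurably.

**Lemma 3 (Many active constraints).** *Let $2\le p\le n/2$ and $\theta\in\Theta(n,p,q)$. Let $u$ exceed a sufficiently large absolute constant, and put $\gamma=e^{-u}$ and $s=\lceil n/u^2\rceil$. Suppose that $L\le u^2/2$ and $\int_{\mathcal Y}l(y,\theta)\,dy\le\gamma^2n/4$.*

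*Then $n\ge\gamma^{-2/3}/4$. Moreover, there is a Borel set $\Omega\subseteq\mathcal Y$ of volume at least $1/2$ such that, for every $y\in\Omega$, we have $\|y-V(y)\|\le\gamma\sqrt n$ and at least $s$ linearly independent constraints are active at $V(y)$.*

**Definition 1.** Let $F$ be a random $s$-element subset of $[q]$. Let $J$ be uniform on $F$, conditionally on $F$ and on all other random variables under consideration. We call $F$ *$k$-independent* if

$$
\mathsf I(J;U)\le\mathsf I(F;U)/k
$$

for every finitely valued random variable $U$ jointly distributed with $F$.

The next lemma says that a symmetric random direction which respects a $k$-independent set of constraints must be far from Gaussian noise. It makes no assumption on the angles between the constraints.

**Lemma 4 (Feasible directions).** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $F$ be a $k$-independent random $s$-element subset of $[q]$ such that $\{a_j\}_{j\in F}$ is always linearly independent. Let $g,Z$ be random vectors in $\mathbb R^n$ such that*

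*(a) $g$ and $-g$ have the same distribution;*

*(b) $a_j^Tg\le0$ for all $j\in F$;*

*(c) $Z$ is standard Gaussian and independent of $F$.*

*Let $1\le m<s$ be an integer and let $\Lambda\ge\max\{e,\log(eq/m)\}$. If $m\log\Lambda\le c_*k$, then $\mathbb E\|g-Z\|^2\ge c_*m$.*

On the other hand, a distribution with large entropy admits a reversible step that is close to Gaussian.

**Lemma 5 (Reversible step).** *Let $Y$ have a bounded density on $\mathcal Y$, let $\sigma_0>0$, and let $T\ge1$ be an integer. There are a number $\sigma\ge\sigma_0$ and random vectors $Y',Z$ such that $(Y,Y')$ is exchangeable, $Z$ is standard Gaussian and independent of $Y$, and*

$$
\mathbb E\Big\|\frac{Y'-Y}{\sigma}-Z\Big\|^2\le\frac4T\Big(-\mathsf h(Y)+3n\sqrt{2^{T+1}\sigma_0}\Big).
$$

**Theorem 2 (Lower bound).** *There are absolute constants $c_0,u_0>0$ such that, if $2\le p\le n/2$, $\theta\in\Theta(n,p,q)$, $u\ge u_0$ and*

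$$
\int_{\mathcal Y}l(y,\theta)\,dy\le\tfrac14ne^{-2u},
$$

*then $L\ge c_0u^2/\log u$.*

*Proof.* We may assume $L\le u^2/2$. Take $\gamma,s,\Omega$ from Lemma 3. For $y\in\Omega$, let $F(y)$ be the first set, in a fixed order, of $s$ linearly independent constraints active at $V(y)$. Put

$$
\pi_0(F)=\operatorname{vol}\{y\in\Omega:F(y)=F\}.
$$

The total mass of $\pi_0$ lies in $[1/2,1]$.

*Step 1: reweighting the decisions.* For a probability distribution $\pi$ on the support of $\pi_0$, let $\nu_\pi$ be the law of $J$ when $F\sim\pi$. For $k\ge1$, define

$$
\mathcal D(\pi)=\sum_F\pi(F)\log\frac{\pi(F)}{\pi_0(F)},\qquad
\psi(k)=\min_\pi\Big\{\frac{\mathcal D(\pi)}k+\mathsf H(\nu_\pi)\Big\}.
$$

Let $\pi_k$ be a minimizer. We claim that $F\sim\pi_k$ is $k$-independent. Given $U$, evaluate the objective at the conditional law of $F$, and average over $U$. The average of $\mathcal D$ is $\mathcal D(\pi_k)+\mathsf I(F;U)$. The average of the entropy term is $\mathsf H(\nu_{\pi_k})-\mathsf I(J;U)$. Minimality gives $\mathsf I(F;U)/k-\mathsf I(J;U)\ge0$, as claimed.

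*Step 2: choosing $k$.* Since $\mathcal D\ge0$ and $\nu_\pi(j)\le1/s$, we have $\psi(k)\ge\log s$. Normalizing $\pi_0$ gives $\psi(k)\le1+\log q$. Using $\pi_k$ as a candidate at $2k$ gives

$$
\psi(k)-\psi(2k)\ge\frac{\mathcal D(\pi_k)}{2k}.
$$

Let $T=\lfloor u/8\rfloor$, and sum this inequality over $k=2^i\gamma^{1/4}n$ for $0\le i<T$. By Lemma 3, all these values of $k$ are at least $\gamma^{-5/12}/4\ge1$. The left sides sum to at most $1+\log(q/s)\le1+L+2\log u$. Hence some $k$ satisfies

$$
\gamma^{1/4}n\le k\le\gamma^{1/8}n,\qquad \mathcal D(\pi_k)\le Ck\,\frac{L+\log u}{u}. \tag{1}
$$

*Step 3: a feasible direction close to Gaussian noise.* Let $Y$ have density $\pi_k(F(y))/\pi_0(F(y))$ on $\Omega$. Then $F(Y)\sim\pi_k$ and $-\mathsf h(Y)=\mathcal D(\pi_k)$. Apply Lemma 5 with this $T$ and $\sigma_0=\gamma^{3/4}$, so that $2^{T+1}\sigma_0\le2\gamma^{5/8}$. Put

$$
g=\frac{V(Y')-V(Y)}{\sigma}.
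$$

Exchangeability makes $g$ symmetric. Since $V(Y')$ is feasible, $a_j^Tg\le0$ for all $j\in F(Y)$. Both $Y$ and $Y'$ lie in $\Omega$, so $g$ is within $2\gamma^{1/4}\sqrt n$ of $(Y'-Y)/\sigma$. Lemma 5 and (1) yield

$$
\mathbb E\|g-Z\|^2\le C\Big(\frac{\mathcal D(\pi_k)}u+\gamma^{5/16}n\Big)\le Ck\Big(\frac{L+\log u}{u^2}+\gamma^{1/16}\Big). \tag{2}
$$

*Step 4: comparison with Lemma 4.* Put $\Lambda=u^2$ and $m=\lfloor c_*k/(2\log u)\rfloor$. For large $u$, the bounds on $k$ give

$$
\max\{1,\gamma n\}\le\frac{c_*k}{4\log u}\le m<s,\qquad \log(eq/m)\le1+L+u\le\Lambda .
$$

Lemma 4 therefore gives $\mathbb E\|g-Z\|^2\ge c_*^2k/(4\log u)$. Together with (2), this implies

$$
\frac{c}{\log u}\le\frac{L+\log u}{u^2}+e^{-u/16}.
$$

The theorem follows when $u_0$ is large enough. ∎

### 3.3 The optimal worst-case risk

**Theorem 3 (Optimal value).** *There are absolute constants $C,L_0$ such that the following holds whenever $2\le p\le n/2$ and $L\ge L_0$. For every distribution $P$ on $\mathcal Y$ and every $\epsilon>0$,*

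$$
\min\Big\{1,\frac{\epsilon}{\sqrt n}\Big\}\,ne^{-C\sqrt{L\log L}}\ \le\ \inf_{\theta\in\Theta(n,p,q)}\mathcal R_\epsilon(\theta;P)\ \le\ 1+ne^{-\sqrt L}.
$$

*A single model, independent of $P$ and $\epsilon$, satisfies the upper bound. Moreover, every $\theta\in\Theta(n,p,q)$ satisfies*

$$
\int_{\mathcal Y}l(y,\theta)\,dy\ge ne^{-C\sqrt{L\log L}}. \tag{3}
$$

*Proof.* In Theorem 1, take the smallest $M,d$ for which $M^2$ and $2^d$ are at least $2e^{\sqrt L}$. The loss is then at most $1+ne^{-\sqrt L}$ on all of $\mathcal Y$. The number of constraints is at most $n(2+(M+1)^d)$, and

$$
\log\big(2+(M+1)^d\big)=\Big(\frac1{2\log2}+o(1)\Big)L\le L
$$

for large $L$. Repeating objectives and constraints puts the model in $\Theta(n,p,q)$.

For (3), put $u=2\sqrt{L\log L/c_0}$. For large $L$ we have $u_0\le u\le L$, so $c_0u^2/\log u>L$. By Theorem 2, the integral exceeds $ne^{-2u}/4$.

Finally, let $\alpha=\min\{1,\epsilon/\sqrt n\}$. The mixture $(1-\alpha)P+\alpha\operatorname{Unif}(\mathcal Y)$ belongs to $\mathbb B_\epsilon(P)$, because $\mathcal Y$ has diameter $\sqrt n$. The remaining bound follows from (3). ∎

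In particular, if $n\ge e^{\sqrt L}$ and $\epsilon\ge\sqrt n\,e^{-\sqrt L}$, the optimal value is $n\exp(-L^{1/2+o(1)})$ as $L\to\infty$, whatever the observations are.

**Corollary 1.** *Let $\gamma>0$ be sufficiently small, $n\ge2/\gamma^2$ and $2\le p\le n/2$. The least $q$ for which some $\theta\in\Theta(n,p,q)$ has $l(y,\theta)\le\gamma^2n$ on all of $\mathcal Y$ satisfies*

$$
n\exp\Big(\frac{c\log^2(1/\gamma)}{\log\log(1/\gamma)}\Big)\le q\le n\exp\big(C\log^2(1/\gamma)\big).
$$

*The same bounds hold for the least number of facets of a full-dimensional polytope in $\mathbb R^n$ that has a vertex within $\gamma\sqrt n$ of every point of $\mathcal Y$.*

*Proof.* For the first statement, use the model of Theorem 3 with $\sqrt L\ge\log(2/\gamma^2)$, and Theorem 2 with $e^{-u}=2\gamma$.

For the second, the points $x(z)$ are vertices by Lemma 1(b), which gives the upper bound. The proof of Theorem 2 uses the objectives only to obtain the active constraints in Lemma 3. If $V(y)$ is a nearest vertex, it has $n$ independent active constraints automatically, and the rest of the proof is unchanged. ∎

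**Remark 1.** Taking $\gamma^2=2/n$ shows that $n^{O(\log n)}$ constraints make the loss at most $2$ on the whole cube, while no polynomial number of constraints does so for large $n$.

**Remark 2 (Sampled weights and conditioning).** Since $l_K\ge l$, the lower bounds hold for the surrogate loss with any weights. The upper bounds hold for $l_K$ with the at most $M^n$ weights used in Theorem 1. By continuity, they also hold up to an arbitrarily small error for sufficiently fine evenly spaced weights. A volume comparison shows that $K\ge(c/\gamma)^n$ is necessary for loss $\gamma^2n$ on the whole cube. A moderate $K$ therefore acts as a regularizer, in addition to its computational role. Our matrix $Q$ is exponentially ill-conditioned, and we make no space-filling claim for well-conditioned models.

## 4 Examples

We illustrate the results on the two kinds of problems considered in [1].

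### 4.1 Synthetic data: outperforming the true MQP

Fix $0<\sigma<1/2$ and $\rho\ge2$. Let the true model $\theta^*$ have at most $\rho n$ constraints and at most $n/2$ objectives. Suppose that $y=x+\xi$, where $x$ is a random point of $X_P(\theta^*)\cap[\sigma,1-\sigma]^n$ and $\xi$ is independent and uniform on $[-\sigma,\sigma]^n$.

The model class is invariant under translations and dilations. Applying (3) to the cube $x+[-\sigma,\sigma]^n$ gives

$$
\mathbb E\,l(y,\theta^*)\ge c(\rho)\,\sigma^2n,\qquad c(\rho)>0 .
$$

Choose an integer $B\ge e^{L_0}$ with $e^{-\sqrt{\log B}}\le c(\rho)\sigma^2/4$. For large $n$, the model of Theorem 3 with $Bn$ constraints has worst-case risk at most $c(\rho)\sigma^2n/2$ at every radius. Both the out-of-sample loss and the worst-case risk thus prefer it to the true model, although it was built without data.

### 4.2 Portfolio optimization: all equally weighted portfolios can be efficient

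Consider the mean-variance problem with constraints $\mathbf 1^Tx=1$ and $0\le x_i\le1/k$, where $k\in[n]$. We claim that one positive definite covariance matrix and one return vector make all $\binom nk$ equally weighted portfolios of $k$ assets efficient.

Take $\eta=1/64$ in Lemma 2. For $x\in\{0,1\}^n$, the vector $D(\zeta-\frac12\mathbf 1)$ is positive where $x_i=1$ and negative where $x_i=0$. Hence $x$ is the unique minimizer over $v\in\mathcal Y$ of

$$
\tfrac12v^TQv+\tfrac12\mathbf 1^TDv-t(x)\,r^Tv .
$$

On the hyperplane $\mathbf 1^Tv=k$, the first two terms equal $\frac12v^T\Sigma v$ up to a constant, where

$$
\Sigma=Q+\frac{D\mathbf 1\mathbf 1^T+\mathbf 1\mathbf 1^TD}{2k}+\kappa\mathbf 1\mathbf 1^T .
$$

This matrix is positive definite on $\mathbf 1^\perp$, and hence on $\mathbb R^n$ for large $\kappa$. Dividing the decisions by $k$ proves the claim, with covariance $\Sigma$ and returns $r$.

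## 5 Conclusions

A quadratic program with two objectives and linearly many constraints can fit all decisions in a cube to any fixed accuracy per coordinate. The required number of constraints is quasi-polynomial in the inverse accuracy, even when $n/2$ objectives are allowed. When constraints are learned, a small worst-case risk should therefore be compared with what the same model class achieves without data. Our bounds differ by a factor $\sqrt{\log L}$ in the exponent. This factor arises only from the chaining in Lemma 7, and we do not know whether it can be removed.

## Appendix A: Omitted proofs

### A.1 Proof of Lemma 1

Consider one block, with coordinates $x_0,\dots,x_{n'-1}$, where $n'\le2^d$. Arrange the positive integers in a binary tree in which $j$ has children $2j,2j+1$ and depth $|j|=\lfloor\log_2j\rfloor$. Put $\kappa_j=2^{|j|}\eta^{2j}$ and

$$
\tau_i(t)=\tfrac12t^2-\tfrac12(t-i/M)^2,\qquad i=0,\dots,M .
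$$

Each $\tau_i$ is affine. Set $\phi_j=0$ for $j\ge n'$, and define recursively

$$
\phi_j(x)=\max_{0\le i\le M}\big\{\kappa_j\tau_i(x_j)+\phi_{2j+(i\bmod2)}(x)\big\},\qquad1\le j<n'. \tag{A.1}
$$

The function $\phi_j$ is convex and depends only on the coordinates in the subtree of $j$. The block constraint is

$$
\tfrac12(x_0-\tfrac12)+\phi_1(x)\le0. \tag{A.2}
$$

The recursion has at most $d$ levels, so (A.2) consists of at most $(M+1)^d$ linear inequalities. Let $X$ be the set of points of $\mathcal Y$ that satisfy all block constraints.

**(a)** We have $\kappa_{j+1}\le2\eta^2\kappa_j\le\kappa_j/2$. Since $\tau_0=0$ and $\tau_i\le1/2$ on $[0,1]$, it follows that $0\le\phi_j\le\kappa_j$ on the cube.

Write $z_j=(i_j-\frac12)/M$. Let $j^+=2j+(i_j\bmod2)$, and let $j^-$ be the other child of $j$. Define $x=x(z)$ from the leaves upward by

$$
x_j=z_j+\frac M{\kappa_j}\big(\phi_{j^-}(x)-\phi_{j^+}(x)\big),\qquad x_0=\tfrac12-2\phi_1(x).
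$$

Inductively, $|x_j-z_j|\le2M\eta^2\le\eta\le1/(2M)$, so $x_j\in[(i_j-1)/M,\,i_j/M]\subseteq[0,1]$. Also $|x_0-\frac12|\le2\eta^2\le\eta$, and (A.2) holds with equality.

**(b)** Since $\tau_{i_j}(t)-\tau_{i_j-1}(t)=(t-z_j)/M$, the terms $i_j-1$ and $i_j$ of (A.1) are equal at $x$. Among indices of one parity, a term is largest when $i/M$ is nearest to $x_j$. Both terms therefore attain the maximum.

Choose $\omega_1\ge0$ and $\vartheta_j\in[0,1]$, and put $\omega_{j^+}=\vartheta_j\omega_j$ and $\omega_{j^-}=(1-\vartheta_j)\omega_j$. At each node, combine subgradients of the two maximizing terms with weights $\vartheta_j$ and $1-\vartheta_j$. This shows that the vector $v$ given by

$$
v_0=\frac{\omega_1}2,\qquad v_j=\omega_j\kappa_j\Big(z_j+\frac{\vartheta_j-1/2}{M}\Big)
$$

is an outer normal of the set (A.2) at $x$. To obtain $v_j=\eta^{2j}\zeta_j$ for all $j\ge0$, solve from the root downward:

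$$
\omega_1=2\zeta_0,\qquad\vartheta_j=\frac12+M\Big(\frac{\zeta_j}{2^{|j|}\omega_j}-z_j\Big).
$$

These equations do not involve $\eta$. At $\zeta=z$, they give $\omega_j=2^{-|j|}$ and $\vartheta_j=1/2$. By continuity, the solution is admissible when $\|\zeta-z\|_\infty\le\delta$. One $\delta(M,d)>0$ works for the finitely many block sizes and grid points of a block.

Finally, multiply the normal of the block that starts at coordinate $i$ by $\eta^{2i}$, and add over the blocks. The sum is $D\zeta$, and it lies in $N_X(x)$. ∎

### A.2 Proof of Lemma 2

The Toeplitz matrix $(2^{-|i-j|})$ has symbol $3/(5-4\cos\varphi)\ge1/3$, so its eigenvalues are at least $1/3$. Hence $Q\succeq D/3\succ0$. We also have $0\le t(x)\le4\sum_{j\ge1}(2\eta)^j\le16\eta\le1$.

Since $t(x)r_i=4\sum_j\eta^{i+j}2^{j-i}x_j$, and $2^{j-i}=2^{-|i-j|}$ for $j\le i$,

$$
\big(t(x)r-Qx\big)_i=\eta^{2i}\Big[x_i+4\sum_{j>i}\eta^{j-i}\big(2^{j-i}-2^{i-j}\big)x_j\Big].
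$$

The second term in the brackets lies in $[0,16\eta]$. ∎

### A.3 Proof of Lemma 3

We use the following bound from [16]. Let a real algebraic set of dimension $d'$ in $\mathbb R^{d}$ be defined by polynomials of degree at most $3$. Then $N$ polynomials of degree at most $3$ realize at most

$$
\sum_{j=0}^{d'}\binom Nj4^j\cdot3\cdot5^{d-1}
$$

sign vectors on it.

By Markov's inequality, $\|y-V(y)\|\le\gamma\sqrt n$ on a subset of $\mathcal Y$ of volume at least $3/4$. We bound the volume of the part where the active constraints have rank less than $s$.

For such a $y$, let $F$ index a basis of the active rows. The number of possible sets $F$ is at most

$$
\sum_{i\le n/u^2}\binom qi\le\exp\Big(\frac n{u^2}(1+L+2\log u)\Big)\le e^n .
$$

By the optimality conditions, $V(y)$ is the $x$-component of a point of

$$
\mathcal Z_F=\Big\{(\omega,x)\in\mathbb R^{p+n}:\ \|\omega\|^2=1,\ A_Fx=b_F,\ \sum_i\omega_i^2(Q_ix+c_i)\perp\ker A_F\Big\}.
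$$

Positive definiteness gives exactly one $x$ for each unit vector $\omega$. Thus $\mathcal Z_F$ has dimension $p-1<n/2$.

Put $M=\lceil1/\gamma\rceil$. The polynomials $x_i-j/M$, with $i\in[n]$ and $1\le j<M$, number at most $n/\gamma$. They therefore realize at most $C^n\gamma^{-n/2}$ sign vectors on $\mathcal Z_F$. Projecting $V(y)$ onto $\mathcal Y$ preserves its sign vector and does not increase its distance from $y$. The points of $\mathcal Y$ with a given sign vector form a set of diameter at most $\gamma\sqrt n$.

Hence $y$ lies in a ball of radius $2\gamma\sqrt n$ determined by the sign vector. Such a ball has volume at most $(C\gamma)^n$. The exceptional set thus has volume at most $(C\sqrt\gamma)^n\le1/4$, and removing it leaves $\Omega$.

For $y\in\Omega$, the point $V(y)$ lies on $\partial X(\theta)$. The signed distance to this boundary is convex, and its gradient has norm one almost everywhere. Within $\mathcal Y$, almost every level set lies on the boundary of a convex subset of $\mathcal Y$, so it has area at most $2n$. The coarea formula gives

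$$
\tfrac12\le\operatorname{vol}\Omega\le2\gamma\sqrt n\cdot2n .
$$

Therefore $n\ge\gamma^{-2/3}/4$. ∎

### A.4 Proof of Lemma 4

Let $\nu$ be the law of $J$. We discard indices with $\nu(j)=0$ and first prove two auxiliary lemmas.

**Lemma 6 (Rescaling).** *There is a matrix $0\prec\Gamma\preceq I$ with $\operatorname{rank}(I-\Gamma)\le m$ such that the vectors $\alpha_j=a_j/(a_j^T\Gamma a_j)^{1/2}$ satisfy*

$$
\sum_j\nu(j)\,\Gamma^{1/2}\alpha_j\alpha_j^T\Gamma^{1/2}\preceq I/m .
$$

*Proof.* On $0\prec\Gamma\preceq I$, minimize

$$
\Phi(\Gamma)=m\sum_j\nu(j)\log(a_j^T\Gamma a_j)-\log\det\Gamma .
$$

For every possible $F$, Hadamard's inequality and $\Gamma\preceq I$ give

$$
\prod_{j\in F}a_j^T\Gamma a_j\ge\det(A_F\Gamma A_F^T)\ge\det(A_FA_F^T)\det\Gamma .
$$

Taking logarithms and averaging over $F$ shows that $\Phi(\Gamma)+(1-m/s)\log\det\Gamma$ is bounded below. Since $m<s$, a minimizer exists.

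The optimality conditions give a matrix $\Xi\succeq0$ with $\Xi(I-\Gamma)=0$ and $m\sum_j\nu(j)\alpha_j\alpha_j^T=\Gamma^{-1}-\Xi$. The first identity implies $\Gamma^{1/2}\Xi\Gamma^{1/2}=\Xi$. Hence

$$
m\sum_j\nu(j)\,\Gamma^{1/2}\alpha_j\alpha_j^T\Gamma^{1/2}=I-\Xi\preceq I .
$$

The left side is positive semidefinite with trace $m$, and it acts as the identity on the range of $I-\Gamma$. That range therefore has dimension at most $m$. ∎

**Lemma 7 (Chaining).** *Let $\mathcal G$ be a random family of subsets of $[q]$ with VC dimension at most $m$ and $\mathsf I(F;\mathcal G)\le m$. Let $G$ be a random member of $\mathcal G$, which may depend on $F$. If $m\log\Lambda\le c_*k$ and $c_*$ is small enough, then*

$$
\mathbb P(J\in G)\ge\mathbb E\,\nu(G)-2^{-10}.
$$

*Proof.* By Haussler's theorem [15], a family of VC dimension at most $m$ has an $\varepsilon$-net of size at most $e(m+1)(2e/\varepsilon)^m$ for the distance $\nu(G\triangle G')$, for every $0<\varepsilon\le1$. By the Sauer–Shelah lemma, the whole family has at most $(eq/m)^m\le e^{m\Lambda}$ members.

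Fix $\lambda\ge2$ and put $\lambda_i=2^i\lambda$. Let $i_*\ge1$ be minimal with $\lambda_{i_*}\ge\Lambda$, so that $i_*\le C\log\Lambda$. For each possible family and each $0\le i<i_*$, fix such a net with $\varepsilon=e^{-\lambda_i}$. Let $G_i$ be a member of this net nearest to $G$, and put $G_{i_*}=G$.

Given $\mathcal G$, the pair $(G_i,G_{i+1})$ takes at most $e^{Cm\lambda_i}$ values. By $k$-independence,

$$
\mathsf I(J;G_i,G_{i+1})\le\frac{\mathsf I(F;\mathcal G)+\mathsf H(G_i,G_{i+1}\mid\mathcal G)}{k}\le\frac{Cm\lambda_i}k . \tag{A.3}
$$

The set $R_i=G_i\triangle G_{i+1}$ satisfies $\nu(R_i)\le2e^{-\lambda_i}$. Apply the variational formula for relative entropy to the indicator of $\{J\in R_i\}$ multiplied by $\lambda_i/2$. This gives

$$
\frac{\lambda_i}2\,\mathbb P(J\in R_i)\le\mathsf I(J;R_i)+\log\big(1+2e^{-\lambda_i/2}\big).
$$

Hence $\mathbb P(J\in R_i)\le Cm/k+2e^{-\lambda_i/2}$.

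Pinsker's inequality and (A.3) give $\mathbb E\,\nu(G_0)-\mathbb P(J\in G_0)\le C\sqrt{m\lambda/k}$. We also have $\nu(G\triangle G_0)\le e^{-\lambda}$ and $G\triangle G_0\subseteq\bigcup_iR_i$. Therefore

$$
\mathbb E\,\nu(G)-\mathbb P(J\in G)\le C\Big(e^{-\lambda/2}+\sqrt{\frac{m\lambda}k}+\frac{m\log\Lambda}k\Big).
$$

Choose $\lambda$ large, and then $c_*$ small. ∎

*Proof of Lemma 4.* Put $\xi=g-Z$, and suppose that $\mathbb E\|\xi\|^2<c_*m$. Take $\Gamma$ and $\alpha_j$ from Lemma 6. Fix an absolute constant $\beta>0$ with $(288e\beta^2)^{1/64}\le1/16$, and require $c_*\le\beta^2/8$.

*Step 1: $g$ violates many independently drawn constraints.* Draw $J_1,\dots,J_m$ from $\nu$, independently of each other and of everything else. Let $W$ have rows $\alpha_{J_i}^T$, and put $B=W\Gamma W^T$. Then $\operatorname{tr}B=m$, and Lemma 6 gives

$$
\mathbb E\operatorname{tr}B^2\le m+m(m-1)/m\le2m .
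$$

With probability at least $1/2$, we have $\operatorname{tr}B^2\le4m$. The eigenvalues of $B$ that are at least $1/2$ sum to at least $m/2$. On this event, the Cauchy–Schwarz inequality shows that there are at least $m/16$ of them. The same count holds for $WW^T\succeq B$.

Fix such a sample. For $R\subseteq[m]$ with $|R|\ge31m/32$, let $W_R$ consist of the rows indexed by $R$. By interlacing, $W_R$ has at least $m/32$ squared singular values that are at least $1/2$. Let $\Pi_R$ be the orthogonal projection onto the span of the corresponding right singular vectors. Then

$$
\|\Pi_Rx\|\le\sqrt2\,\|W_Rx\|\qquad\text{for all }x.
$$

The standard bound $\mathbb P(\chi_d^2\le\varepsilon d)\le(e\varepsilon)^{d/2}$ gives $\mathbb P(\|\Pi_RZ\|\le3\beta\sqrt m)\le16^{-m}$. By a union bound, outside an event of probability $1/8$, we have $\|\Pi_RZ\|>3\beta\sqrt m$ for every such $R$. By Markov's inequality, $\|\xi\|\le\beta\sqrt m$ outside another event of probability $1/8$.

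All three good events hold with probability at least $1/4$. In that case, more than $m/32$ indices $i$ satisfy $|\alpha_{J_i}^Tg|>\beta$. Otherwise, the remaining indices would form a set $R$ with

$$
\|\Pi_RZ\|\le\sqrt2\,\|W_Rg\|+\|\xi\|<3\beta\sqrt m .
$$

Thus $\mathbb P(|\alpha_{J_1}^Tg|>\beta)\ge2^{-7}$. Since $g$ is symmetric and independent of $J_1$,

$$
\mathbb P(\alpha_{J_1}^Tg>\beta)\ge2^{-8}. \tag{A.4}
$$

*Step 2: adding noise.* Let $E$ be the range of $I-\Gamma$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Since $\Pi\preceq\Gamma$, we have $\|\Pi\alpha_j\|\le1$. With a new independent standard Gaussian vector $Z'$, put

$$
\hat g=g+\tfrac\beta4\Pi Z',\qquad G=\{j:\alpha_j^T\hat g>\beta\}.
$$

By (A.4) and the symmetry of $Z'$, we have $\mathbb E\,\nu(G)\ge2^{-9}$. On the other hand, $\alpha_J^Tg\le0$, so the Gaussian tail bound gives

$$
\mathbb P(J\in G)\le e^{-8}<2^{-10}. \tag{A.5}
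$$

*Step 3: applying Lemma 7.* Put $U=\Pi\hat g$. The set $G$ belongs to the family

$$
\mathcal G=\big\{\{j:\alpha_j^T(U+v)>\beta\}:v\in E\big\}.
$$

This family has VC dimension at most $m$. Indeed, any $m+1$ of the functionals $v\mapsto\alpha_j^Tv$ on $E$ satisfy a nontrivial linear relation, say with coefficients $\rho_j$. Then $\sum_j\rho_j(\alpha_j^T(U+v)-\beta)$ does not depend on $v$. Consequently, $\{j:\rho_j>0\}$ and $\{j:\rho_j<0\}$ cannot both occur as traces on these indices.

The family $\mathcal G$ is a function of $U$, and $Z$ is independent of $F$. The capacity bound for a Gaussian channel therefore gives

$$
\mathsf I(F;\mathcal G)\le\mathsf I(F;U\mid Z)\le\mathsf I\big(\xi;\ \Pi\xi+\tfrac\beta4\Pi Z'\ \big|\ Z\big)\le\frac{8\,\mathbb E\|\xi\|^2}{\beta^2}\le m .
$$

Lemma 7 now gives $\mathbb P(J\in G)\ge2^{-10}$, which contradicts (A.5). ∎

### A.5 Proof of Lemma 5

Let $\sigma_i=2^i\sigma_0$, $Y_0=Y$ and $Y_i=Y_{i-1}+\sigma_iZ_i$ for $i\in[T]$. Here the $Z_i$ are standard Gaussian vectors, independent of each other and of $Y$. Put

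$$
\Delta_i=\mathsf I(Z_i;Y_i)=\mathsf h(Y_i)-\mathsf h(Y_{i-1})\ge0 .
$$

Let $\bar\sigma=2^{T+1}\sigma_0$. Each coordinate of $Y_T$ has expected distance at most $\bar\sigma$ from $[0,1]$. Its entropy is at most its cross-entropy with the density

$$
v\mapsto\frac{\exp\big(-\operatorname{dist}(v,[0,1])/\sqrt{\bar\sigma}\big)}{1+2\sqrt{\bar\sigma}},
$$

which is at most $3\sqrt{\bar\sigma}$. By subadditivity, $\sum_i\Delta_i\le-\mathsf h(Y)+3n\sqrt{\bar\sigma}$. Averaging over $t\in[T]$, we find a $t$ with

$$
\sum_{i=1}^t2^{i-t}\Delta_i\le\frac2T\big(-\mathsf h(Y)+3n\sqrt{\bar\sigma}\big). \tag{A.6}
$$

Now run the Markov chain backward from $Y'_t=Y_t$, using fresh randomness. Given $Y_i'$, draw $Z_i'$ from the conditional law of $Z_i$ given $Y_i=Y_i'$, and set $Y'_{i-1}=Y'_i-\sigma_iZ'_i$. Then $Y$ and $Y'=Y_0'$ are independent and identically distributed given $Y_t$. In particular, they are exchangeable.

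Talagrand's inequality [14] states that $W_2^2(\mu,N(0,I))\le2\operatorname{KL}(\mu\,\|\,N(0,I))$ for every law $\mu$ on $\mathbb R^n$, where $W_2$ is the 2-Wasserstein distance. At each backward step, use a measurably chosen optimal coupling to draw $Z_i'$ together with a vector $\bar Z_i$ that is standard Gaussian given everything drawn before. Since $Y_i'$ has the law of $Y_i$,

$$
\mathbb E\|Z_i'-\bar Z_i\|^2\le2\Delta_i .
$$

The vectors $Y,Z_1,\dots,Z_t,\bar Z_1,\dots,\bar Z_t$ are independent. Define

$$
\sigma^2=2\sum_{i=1}^t\sigma_i^2,\qquad Z=\frac1\sigma\sum_{i=1}^t\sigma_i(Z_i-\bar Z_i).
$$

Then $\sigma\ge\sigma_0$, and $Z$ is standard Gaussian and independent of $Y$. Since $Y'-Y=\sum_{i=1}^t\sigma_i(Z_i-Z_i')$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\Big\|\frac{Y'-Y}\sigma-Z\Big\|^2\le\frac1{\sigma^2}\Big(\sum_{i=1}^t\sigma_i\Big)\Big(\sum_{i=1}^t2\sigma_i\Delta_i\Big)\le2\sum_{i=1}^t2^{i-t}\Delta_i .
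$$

The claim follows from (A.6). ∎
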